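# PROTECTED SPARSIFICATION WITH HIGH PROBABILITY: BERNSTEIN TAILS ON THE SHARP LOEWNER CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A protected sparsification of a probability vector $p\in\Delta_k$ is an unbiased random probability vector $Q$ that has at most $m$ atoms and reproduces $d$ independent linear statistics of $p$ on every draw. With $K=k-d$ and $M=m-d$, Wang and Li (2026) showed that the best worst-instance covariance factor is $h_{K,M}=(K-M)/(M(K-1))$. Their guarantee concerns second moments, and a law attaining it can make a constant error with probability about $M^{-2}$. We prove that exponential concentration requires no extra atom and no extra covariance. On every instance and at every budget $d+1\le m<k$, one law attains $h_{K,M}$ and satisfies Bernstein's inequality for all responses, with effective sample size

$$N_{K,M}\asymp M\log\frac{eK}{K-M}.$$

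The constants are absolute, even when $d\gg M$, and this order is optimal for every triple $(k,d,m)$. The proof combines a fixed-point boundary step with a relative-entropy potential on the current face. A dimension-free inequality for vector responses follows.

## 1 INTRODUCTION

Sparse weights are usually drawn once and used many times. A coreset serves a whole training run, and a compressed attention cache serves every later query. The user therefore needs the realized draw to be accurate for many responses, which is a question about tails.

Fix a positive $p\in\Delta_k$ and a matrix $A$ with $k$ columns. Following Wang and Li (2026), call a random probability vector $Q$ *admissible at budget $m$* if

$$\mathbb EQ=p,\qquad AQ=Ap\ \text{ a.s.},\qquad |\operatorname{supp}Q|\le m\ \text{ a.s.}$$

Put $C_p=\operatorname{diag}(p)-pp^\top$, $d=\operatorname{rank}(AC_pA^\top)$, $K=k-d$, $M=m-d$, and

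$$C_{p|A}=C_p-C_pA^\top(AC_pA^\top)^\dagger AC_p .$$

Their Theorem 1 states that, for $K\ge2$ and $1\le M\le K$, some admissible law has $\operatorname{Cov}(Q)\preceq h_{K,M}C_{p|A}$, and that no smaller coefficient works on all instances.

This bound cannot yield exponential tails. Take $d=0$, let $p$ be uniform on the $k=m^2-m+1$ points of a projective plane, and let $Q$ be uniform on a random line. Its first two moments are those of a uniform $m$-subset, so $\operatorname{Cov}(Q)=h_{k,m}C_p$. Yet a fixed line, whose true mass is about $1/m$, receives mass one with probability $1/k$. We ask: *how much concentration is compatible with exact protection and the sharp covariance?*

**Answer.** In the worst case and up to an absolute constant in the exponent, it is as much as is possible with no covariance requirement at all. The effective sample size is

$$N_{K,M}=\max\Big\{\frac M{10},\ \frac M4\log\frac{M}{7(K-M)}\Big\}.\tag{1}$$

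**Example (many bounded responses).** Protect any number $d$ of features, keep $d+M$ atoms, and evaluate $J$ responses with values in $[-1,1]$. At confidence $1-\delta$, the covariance bound and Chebyshev's inequality control all $J$ errors by $\sqrt{J/(\delta M)}$. Our law keeps the covariance bound and controls them by $O(\sqrt{\log(2J/\delta)/M})$.

**Contributions.**

1. **Sharp covariance with Bernstein tails (Theorem 1).** We strengthen the main theorem of Wang and Li with the same hypotheses, budget and coefficient. A single martingale with nested supports serves all budgets.
2. **A matching lower bound (Theorem 4).** The order of $N_{K,M}$ cannot be improved for any $(k,d,m)$.
3. **Vector responses (Corollary 6).** The same law obeys a dimension-free norm inequality, which gives high-probability excess-risk bounds.

## 2 RELATED WORK

**Protected and unprotected sparsification.** The problem, the comparator and the covariance recurrence that we use come from Wang and Li (2026). The unprotected coefficient and its boundary martingale also appear in Zhang (2026). Haverbeck et al. (2026, Proposition A.3) gave an earlier protected bound with a larger constant. All three are second-moment statements. Our step uses the rays of Wang and Li's radial construction at the identity test matrix. The shifted base point, the weights and the exponential estimate are new.

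**Dependent rounding and balancing.** The closest tail bound is that of Bansal (2019, Theorem 1.2). If the constraints leave a fraction $\delta$ of the active dimensions free, his rounding satisfies Bernstein's inequality with a loss of $20/\delta$ in the exponent. Here the free fraction can fall to about $M/m$, so that loss is unbounded when $d\gg M$. The Gram–Schmidt walk gives sub-Gaussian signings (Harshaw et al., 2024). Ercan (2026, Theorem 1.6) constructs equal-weight laws with exponential bounds, approximately balanced features and residual variance coefficient $5.569/m$. None of these statements gives the coefficient $h_{K,M}$.

**Finite populations and entropy.** Bardenet and Maillard (2015) prove Bernstein inequalities for uniform sampling without replacement. A logarithm like the one in Eq. (1) occurs in the log-Sobolev inequality for slices (Lee and Yau, 1998). Our potential is the entropy dual of a Chernoff bound optimized over control variates, and is related to polynomial capacity (Gurvits, 2008) and entropic independence (Anari et al., 2022). The passage to vector responses follows the Gaussian PAC-Bayes method of Catoni and Giulini (2017).

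## 3 FACES OF THE PROTECTED FIBER

Let $\mathcal F=\{q\in\Delta_k:Aq=Ap\}$. For $q\in\mathcal F$ with support $S$, let $\mathcal F_q=\{y\in\mathcal F:\operatorname{supp}y\subseteq S\}$, and let $r(q)$ be its dimension. Since $\operatorname{rank}[\mathbf 1^\top;A]=d+1$,

$$r(p)=K-1,\qquad |S|\le r(q)+d+1.\tag{2}$$

**Isotropic coordinates.** The functions $w$ on $S$ with $\sum_iq_iw_i=0$ and $\sum_iq_iw_iAe_i=0$ form a space of dimension $r=r(q)$. Choose a basis that is orthonormal in $L^2(q)$, and let $a_i\in\mathbb R^r$ list its values at $i$. Then

$$\sum_iq_ia_i=0,\qquad\sum_iq_ia_ia_i^\top=I_r.\tag{3}$$

Write $s_i(x)=1+a_i^\top x$ and $q(x)_i=q_is_i(x)$. The map $x\mapsto q(x)$ is an affine bijection from the polytope $\mathcal K=\{x:s_i(x)\ge0\ \forall i\}$ onto $\mathcal F_q$. If $x\in\partial\mathcal K$, then $r(q(x))<r$.

**Notation.** Scalar functions act on vectors coordinatewise. We write $D(y\|q)=\sum_iy_i\log(y_i/q_i)$ and $\psi(t)=e^t-1-t$. The ratio $\psi(t)/t^2$ is increasing. It is at most $1/2$ for $t\le0$ and at most $1$ for $t\le1$.

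## 4 BERNSTEIN TAILS ON THE SHARP CURVE

**Theorem 1 (Sharp covariance and exponential concentration).** *Let $p\in\Delta_k$ be positive, $d\le k-2$ and $d+1\le m<k$, and put $N=N_{K,M}$. There is a finitely supported admissible law such that*

$$\operatorname{Cov}(Q)\preceq h_{K,M}\,C_{p|A}\tag{4}$$

*and, for every $f\in\mathbb R^k$ with $\|f\|_\infty\le N$,*

$$\mathbb E\exp\langle f,Q-p\rangle\le2\exp\big(\langle p,f^2\rangle/N\big).\tag{5}$$

*Consequently, for every $g\ne0$ and $\varepsilon>0$, with $\sigma^2=\langle p,g^2\rangle$ and $b=\|g\|_\infty$,*

$$\mathbb P\big(\langle g,Q-p\rangle\ge\varepsilon\big)\le2\exp\Big(-\frac{N\varepsilon^2}{4\sigma^2+2b\varepsilon}\Big).\tag{6}$$

At $m=k$ one takes $Q=p$. By protection, $\sigma$ and $b$ may be computed from any representative $g-c\mathbf 1-A^\top\eta$ of the response. The least-squares residual gives $\sigma^2=g^\top C_{p|A}g$.

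### 4.1 ONE STEP: A RECENTERED BOUNDARY LAW

**Lemma 2 (Entropic boundary step).** *Assume Eq. (3) with $r\ge1$. There is a finitely supported $X\in\partial\mathcal K$ with $\mathbb EX=0$ and $\operatorname{Cov}(X)\preceq r^{-2}I_r$. If $r\ge10$, the same $X$ satisfies*

$$\log\mathbb Ee^{n\,u^\top X}\le e^{4\nu}\Big(\frac15D(q(u)\|q)+\frac1{r^2}\Big)\tag{7}$$

*for all $u\in\mathcal K$, $\nu\ge1/2$ and $0\le n\le\nu r$.*

*Proof sketch.* From a base point $x$, follow each direction $-a_i$ to the boundary. Discard the long rays and cap the weights of the short ones. Brouwer's theorem supplies a base point for which the endpoint law is centered at the origin. A pointwise quadratic inequality shows that enough weight survives to retain the constant $r^{-2}$. Appendix A contains the full proof. □

### 4.2 THE POTENTIAL: RELATIVE ENTROPY ON A FACE

Eq. (7) controls only test directions $u$ that themselves lie in $\mathcal K$. The projection of a bounded response onto a face need not be bounded, so the inequality cannot be applied to the response directly. We instead use a potential whose gradient always has the required form. For $n>0$, define

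$$\Lambda_n(q,f)=\max_{y\in\mathcal F_q}\big\{\langle f,y\rangle-nD(y\|q)\big\}.$$

**Lemma 3 (Face potential).** *Let $y=q(u)$ attain this maximum. Then:*

1. $\Lambda_n(q(x),f)\le\Lambda_n(q,f)+n\,u^\top x$ *for all* $x\in\mathcal K$;
2. $D(y\|q)\le\langle y,\psi(-f/n)\rangle$;
3. $\langle f,q\rangle\le\Lambda_n(q,f)\le\langle q,f+n\psi(f/n)\rangle$.

*Proof.* The maximizer is positive on $S$, since otherwise the objective would have slope $+\infty$ toward $q$. Put $z=y/q$ on $S$. First-order optimality gives

$$\langle f-n\log z,\,y'\rangle=\Lambda_n(q,f)\qquad\text{for all }y'\in\mathcal F_q.\tag{8}$$

Let $q'=q(x)$ and $y'\in\mathcal F_{q'}\subseteq\mathcal F_q$. By Eq. (8) and $\log t\le t-1$,

$$\langle f,y'\rangle-nD(y'\|q')=\Lambda_n(q,f)+n\sum_{y_i'>0}y'_i\log\frac{z_iq'_i}{y'_i}\le\Lambda_n(q,f)+n(\langle q',z\rangle-1).$$

Eq. (3) gives $\langle q',z\rangle=1+u^\top x$, which proves part 1.

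Comparing Eq. (8) at $y'=y$ and $y'=q$ gives

$$D(y\|q)=\langle y,f/n\rangle+\sum_{i\in S}q_i\log\frac{y_ie^{-f_i/n}}{q_i},$$

and $\log t\le t-1$ proves part 2.

In part 3, the lower bound holds because $q\in\mathcal F_q$. For the upper bound, apply $\log t\le t-1$ to $\Lambda_n(q,f)=n\sum_{i\in S}y_i\log(q_ie^{f_i/n}/y_i)$. □

### 4.3 ASSEMBLING THE TWO RECURRENCES

*Proof of Theorem 1.* Set $Q_K=p$. For $t=K-1,\dots,1$, given $Q_{t+1}=q$, let $Q_t=q(X)$ with $X$ from Lemma 2 if $r(q)=t$, and let $Q_t=q$ otherwise. This is a finitely supported martingale in $\mathcal F$ with $r(Q_t)\le t-1$. By Eq. (2), $Q=Q_M$ is admissible. The process depends on neither the budget nor the response.

**Covariance.** Fix $g$, and let

$$v_t=\mathbb E\,g^\top C_{Q_t}g=g^\top C_pg-\operatorname{Var}\langle g,Q_t\rangle .$$

A step from $q$ changes $\langle g,q\rangle$ by $(\sum_iq_ig_ia_i)^\top X$. By Lemma 2 and Bessel's inequality, this has variance at most $t^{-2}g^\top C_qg$. Hence $v_t\ge(1-t^{-2})v_{t+1}$. Since $\prod_{t=M}^{K-1}(1-t^{-2})=1-h_{K,M}$, we obtain $\operatorname{Var}\langle g,Q\rangle\le h_{K,M}\,g^\top C_pg$. Replacing $g$ by $g-A^\top\eta$ and minimizing over $\eta$ gives Eq. (4).

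**Exponential moments.** Let $t\ge10$, $\nu\ge1/2$ and $0<n\le\nu t$, and let $y$ attain $\Lambda_n(q,f)$. Lemma 3(1) and Eq. (7) give

$$\log\mathbb E\big[e^{\Lambda_n(Q_t,f)}\mid Q_{t+1}=q\big]\le\langle f,y\rangle-\Big(n-\frac{e^{4\nu}}5\Big)D(y\|q)+\frac{e^{4\nu}}{t^2}.\tag{9}$$

This also holds when the state does not move. We prove Eq. (5) in three cases.

*Case 1: $N=M/10$ and $M\le12$.* Jensen's inequality gives

$$\mathbb Ee^{\langle f,Q\rangle}\le\langle p,e^f\rangle\le\exp\langle p,f+\psi(f)\rangle .$$

Since $N\le6/5$, we have $\psi(N)\le N$. Therefore $\psi(f)\le f^2\psi(N)/N^2\le f^2/N$.

*Case 2: $N=M/10$ and $M\ge13$.* Define vectors

$$f_M=f,\qquad f_{t+1}=f_t+2\psi(-2f_t/t),\qquad F=f_K+\tfrac K2\psi(2f_K/K).$$

Apply Eq. (9) to $f_t$ with $\nu=1/2$ and $n=t/2$. Since $e^2/5<3/2$, its right side is at most

$$\langle f_t,y\rangle+2D(y\|q)-\frac{t+1}2D(y\|q)+\frac{e^2}{t^2}\le\Lambda_{(t+1)/2}(q,f_{t+1})+\frac{e^2}{t^2},$$

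where the inequality uses Lemma 3(2). We have $\sum_{t\ge M}t^{-2}\le1/(M-1)\le1.1/M$ and $e^2/12<\log2$. Iterating, and using Lemma 3(3) at both ends, gives

$$\mathbb Ee^{\langle f,Q\rangle}\le2e^{\Lambda_{K/2}(p,f_K)}\le2e^{\langle p,F\rangle}.$$

It remains to show that $F\le f+10f^2/M$. We check this for one coordinate, with $|f|\le M/10$.

- Suppose $f>0$. Then $f_t\le f_{t+1}\le f_t+4f_t^2/t^2$, so $1/f_{t+1}\ge1/f_t-4/t^2$. Thus $f_K\le M/5$, which gives $F\le f_K+2f_K^2/K$ and $1/F\ge1/f_K-2/K$. Since $1/K\le\sum_{t\ge K}t^{-2}$, we get $1/F\ge1/f-5/M$. Hence $F\le f/(1-5f/M)\le f+10f^2/M$.
- Suppose $f\le0$. By induction $f_t\in[f,0]$, because $0\le f_{t+1}-f_t\le8f_t^2/t^2\le|f_t|$. Also $F-f_K\le2f^2/K$. Hence $F-f\le8f^2\sum_{t\ge M}t^{-2}\le10f^2/M$.

*Case 3: $N>M/10$.* Put $j=K-M$. Eq. (1) gives $M/j>7e^{2/5}>10$. Set

$$\nu=\tfrac14\log(M/j)>\tfrac12,\qquad n_t=\nu M-\frac{(t-M)M}{5j}\quad(M\le t\le K).$$

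Then $N\le n_K\le n_t\le\nu t$. At $n=n_t$, the right side of Eq. (9) is at most $\Lambda_{n_{t+1}}(q,f)+1/(jM)$. After $j$ steps,

$$\mathbb Ee^{\langle f,Q\rangle}\le e^{1/M}e^{\Lambda_N(p,f)}\le2\exp\langle p,f+f^2/N\rangle .$$

This proves Eq. (5). Markov's inequality with $f=N\varepsilon g/(2\sigma^2+b\varepsilon)$ gives Eq. (6). □

## 5 THE TAIL CURVE HAS OPTIMAL ORDER

Write $L=\log\frac{eK}{K-M}$. Treating $M\le11(K-M)$ and $M>11(K-M)$ separately in Eq. (1) gives $N_{K,M}\ge ML/35$.

**Theorem 4 (Lower bound at every budget).** *For every $d\le k-2$ and $d+1\le m<k$, there is an instance of effective rank $d$ with the following property. If an admissible law satisfies Eq. (6) for all $g$ and $\varepsilon$ with $N'$ in place of $N$, then $N'\le150\,ML$.*

*Proof.* We use the anchor instance of Wang and Li. Let $A=[I_d\ 0]$, and spread mass $\rho$ uniformly over the other $K$ coordinates, which we call free. Take $\rho=1$ if $d=0$. Otherwise take $\rho=1/2$ and give each anchor mass $1/(2d)$. Every realization keeps all anchors, so its free support $S$ has at most $M$ points.

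Suppose $K\le2M$. Some free coordinate $i$ vanishes with probability at least $(K-M)/K$. Take $g=-e_i$ and $\varepsilon=\rho/K$, so that $\sigma^2=\rho/K$ and $b=1$. Eq. (6) gives $(K-M)/K\le2e^{-N'/(12K)}$. Hence $N'\le24ML$.

Suppose $K>2M$. Every realization has $\sum_{i\in S}(Q_i-p_i)\ge\rho(1-M/K)\ge1/4$. Draw $g$ uniformly from $\{-1,1\}^k$, independently of $Q$. Given $Q$, with probability at least $2^{-M-1}$ all signs on $S$ are positive and the other terms of $\langle g,Q-p\rangle$ have nonnegative sum. Some fixed sign vector therefore has $\mathbb P(\langle g,Q-p\rangle\ge1/4)\ge2^{-M-1}$. Eq. (6) gives $N'\le72(M+2)\log2\le150M$. □

**Remark 5 (No finite-population factor in the tail).** For $K\ge2M$ we have $1/N_{K,M}\le20h_{K,M}$, so the two curves agree up to a constant. Near full support they must differ: no Bernstein inequality with variance $Ch_{K,M}\sigma^2$ and scale $Cb/M$ holds on all instances.

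To see this, let $U$ be the $r\times r$ Hartley matrix, which is orthogonal with entries of modulus at most $\sqrt{2/r}$. Take $k=4r$ and uniform $p$, and choose $A$ so that the fiber consists of the nonnegative vectors

$$\tfrac1{4r}(\mathbf 1+x,\ \mathbf 1-x,\ \mathbf 1+Ux,\ \mathbf 1-Ux).$$

At $m=k-1$ we have $M=r$ and $h_{K,M}=r^{-2}$. Under any admissible law, some coordinate vanishes with probability at least $1/(4r)$. Say this is the event $x_i=1$; the other cases are symmetric. The response $g=\sqrt{r/2}\,(0,0,Ue_i,-Ue_i)$ has $b\le1$, and its error on that event is $1/\sqrt{8r}$. The proposed inequality would give the event probability $e^{-\Omega(\sqrt r)}$, a contradiction for large $r$.

## 6 VECTOR RESPONSES, LEARNING, AND SCOPE

**Corollary 6 (Dimension-free norm bound).** *Let $G$ have columns $v_1,\dots,v_k$, and put $\Sigma=\sum_ip_iv_iv_i^\top$ and $b=\max_i\|v_i\|_2$. For every $\tau>0$, the law of Theorem 1 satisfies, with probability at least $1-2e^{-\tau}$,*

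$$\|G(Q-p)\|_2\le3\sqrt{\frac{\operatorname{tr}\Sigma}N}+3\sqrt{\frac{2\tau\|\Sigma\|_{\rm op}}N}+\frac{4b\tau}N.\tag{10}$$

Appendix B gives the proof. Replacing the rows of $G$ by their least-squares residuals leaves the left side unchanged. Then $\Sigma=GC_{p|A}G^\top$, and $b$ is the largest norm of a residual column.

**Strongly convex training.** Let $R_w=\sum_iw_i\ell_i$ have minimizer $\theta_w$. Suppose each loss $\ell_i$ is differentiable and $\mu$-strongly convex, and $R_p$ is $\beta$-smooth. Let $G$ have columns $\nabla\ell_i(\theta_p)$. As in Wang and Li, $\nabla R_Q(\theta_p)=G(Q-p)$ implies

$$R_p(\theta_Q)-R_p(\theta_p)\le\frac\beta{2\mu^2}\|G(Q-p)\|_2^2 .$$

Their bound in expectation still holds by Eq. (4). At confidence $1-\delta$, Eq. (10) replaces the factor $1/\delta$ from Markov's inequality by terms in $\log(2/\delta)$.

**Scope.** The covariance coefficient is exactly optimal in the worst case, whereas $N_{K,M}$ is optimal only up to an absolute constant. Neither is claimed to be optimal on each instance. The construction uses a Brouwer fixed point, and we do not claim a polynomial-time sampler.

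## 7 CONCLUSION

A protected sparsification can attain the sharp Loewner curve and Bernstein tails of optimal order at the same time. Both guarantees depend on the protected statistics only through the shift $(k,m)\mapsto(k-d,m-d)$. The best tail constant and an efficient sampler for a law with both properties remain open.

## A PROOF OF THE ENTROPIC BOUNDARY STEP

If $r=1$, write $\mathcal K=[-\alpha,\alpha']$. The centered law on the endpoints has variance $\alpha\alpha'$, and

$$0\le\sum_iq_i(1-\alpha a_i)(1+\alpha'a_i)=1-\alpha\alpha' .$$

Assume from now on that $r\ge2$.

### A.1 RAYS AND WEIGHTS

For $x$ in the interior of $\mathcal K$, write $s_i=s_i(x)$ and define

$$\omega_i=\frac1r\max_j\frac{a_j^\top a_i}{s_j},\qquad \gamma_i=\min\{\omega_i,\ (9\omega_i-3s_i)_+,\ 2s_i+1\},\qquad Z=\sum_iq_i\gamma_i\omega_i .$$

When $r=2$, omit the middle entry of the minimum. If $a_i=0$, then $\omega_i=\gamma_i=0$. Otherwise $\omega_i>0$ and $x-a_i/(r\omega_i)\in\partial\mathcal K$. Taking $j=i$ in the maximum and using Eq. (3) gives

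$$s_i\omega_i\ge\|a_i\|^2/r,\qquad\sum_iq_is_i\omega_i\ge1.\tag{11}$$

Put $c=1/4$ if $r\ge3$ and $c=1$ if $r=2$. We claim that

$$\gamma_i\omega_i\ge2s_i\omega_i-s_i^2+c(\gamma_i-s_i)^2.\tag{12}$$

If $r\ge3$ and $\omega_i\le3s_i/8$, then $0\le\gamma_i\le s_i$, and the right side is at most zero. In every other case $\gamma_i=\min\{\omega_i,2s_i+1\}$, and

$$\gamma_i\omega_i-2s_i\omega_i+s_i^2-(\gamma_i-s_i)^2=(\omega_i-\gamma_i)(\gamma_i-2s_i)\ge0 .$$

### A.2 THE FIXED POINT AND THE COVARIANCE

On the interior of $\mathcal K$, define

$$T(x)=\frac{\sum_iq_i\gamma_ia_i}{r\max\{1,Z\}},$$

and set $T=0$ elsewhere. The $\gamma_i$ are bounded. As $x$ approaches a boundary point, some $s_i$ tends to zero. For that index $\omega_i\to\infty$ and $\gamma_i\to1$, so $Z\to\infty$ and $T(x)\to0$. Thus $T$ is bounded and continuous on $\mathbb R^r$, and Brouwer's theorem gives a point $x=T(x)$. This point is interior, because $T$ vanishes off the interior and $0$ is interior. Fix this $x$.

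We claim that $Z\ge1$. Otherwise $\sum_iq_i\gamma_ia_i=rx$. Since $\sum_iq_is_ia_i=x$, Bessel's inequality gives

$$\sum_iq_i(\gamma_i-s_i)^2\ge(r-1)^2\|x\|^2 .$$

Average Eq. (12), using Eq. (11) and $\sum_iq_is_i^2=1+\|x\|^2$. The result is

$$Z\ge1+\big(c(r-1)^2-1\big)\|x\|^2\ge1,$$

a contradiction.

Draw $I=i$ with probability $q_i\gamma_i\omega_i/Z$, and put

$$Y=\frac{a_I}{r\omega_I},\qquad X=x-Y\in\partial\mathcal K .$$

Then $\mathbb EY=T(x)=x$, so $\mathbb EX=0$. Since $\gamma_i\le\omega_i$,

$$\operatorname{Cov}(X)+xx^\top=\mathbb EYY^\top=\frac1{r^2Z}\sum_{\gamma_i>0}q_i\frac{\gamma_i}{\omega_i}a_ia_i^\top\preceq\frac{I_r}{r^2}.$$

This proves the covariance bound and also gives $\|x\|\le1/r$.

### A.3 THE EXPONENTIAL ESTIMATE

Let $r\ge10$. We first show that $\gamma_i>0$ implies $\omega_i\ge1/4$. If $s_i\ge3/4$, this follows from $9\omega_i>3s_i$. If $s_i<3/4$, then $\|a_i\|\ge r|a_i^\top x|>r/4$, and Eq. (11) gives $\omega_i>r/12$.

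Since $X$ is centered, the left side of Eq. (7) is nondecreasing in $n\ge0$. It suffices to take $n=\nu r$. Set

$$\kappa=e^{4\nu},\qquad w_i=a_i^\top u\ge-1,\qquad w_i'=\min\{w_i,3\},\qquad w_i''=w_i-w_i' .$$

From $X=\mathbb EY-Y$, $\log t\le t-1$ and $Z\ge1$,

$$\log\mathbb Ee^{nu^\top X}\le\mathbb E\psi(-nu^\top Y)\le\sum_{\gamma_i>0}q_i\,\gamma_i\omega_i\,\psi(-\nu w_i/\omega_i).\tag{13}$$

For $w_i\le0$, the argument of $\psi$ lies in $[0,4\nu]$, where $\psi(t)\le\kappa t^2/(4\nu)^2$. For $w_i>0$, use $\psi(-t'-t'')\le t'^2/2+t''$, which holds for $t',t''\ge0$. Together with $\gamma_i\le\omega_i$, these give

$$\gamma_i\omega_i\,\psi(-\nu w_i/\omega_i)\le\begin{cases}\kappa w_i^2/16,&w_i\le0,\\ \nu^2w_i'^2/2+\nu\gamma_iw_i'',&w_i>0.\end{cases}\tag{14}$$

To bound the last term, write

$$B=\sum_iq_i\gamma_iw_i'',\qquad V^2=\sum_iq_iw_i'^2,\qquad W=\sum_iq_iw_i''.$$

We have $\sum_iq_i\gamma_i^2\le Z$ and $Z\ge1$. The fixed-point equation and Cauchy–Schwarz therefore give

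$$x^\top u=\frac1{rZ}\sum_iq_i\gamma_iw_i\le\frac{V+B}r .$$

By Eq. (3), $\sum_iq_i(s_i-1)w_i=x^\top u$ and $\sum_iq_i(s_i-1)^2=\|x\|^2\le r^{-2}$. Hence

$$\sum_iq_i(s_i-1)w_i''=x^\top u-\sum_iq_i(s_i-1)w_i'\le\frac{2V+B}r .$$

The cap $\gamma_i\le3+2(s_i-1)$ now gives $B\le3W+(4V+2B)/r$. Since $r\ge10$, it follows that $B\le\frac{15}4W+5V/r$.

For $\nu\ge1/2$ we have $\nu\le\kappa/14$ and $\nu^2/2\le\kappa/59$. In particular,

$$\nu B\le\kappa\Big(\frac{15}{56}W+\frac{5V}{14r}\Big)\le\kappa\big(0.27\,W+0.032\,V^2+r^{-2}\big).$$

Note that $1/16+0.032<1/10$ and $1/59+0.032<1/20$. Eqs. (13) and (14) therefore yield

$$\log\mathbb Ee^{nu^\top X}\le\frac\kappa5\Big[\sum_{w_i\le0}q_i\frac{w_i^2}2+\sum_{w_i>0}q_i\Big(\frac{w_i'^2}4+1.35\,w_i''\Big)\Big]+\frac\kappa{r^2}.$$

Finally, $D(q(u)\|q)=\sum_iq_i\chi(w_i)$, where $\chi(w)=(1+w)\log(1+w)-w$. We have $\chi(w)\ge w^2/2$ on $[-1,0]$ and $\chi(w)\ge w^2/(2+2w/3)\ge w^2/4$ on $[0,3]$. On $[3,\infty)$, the derivative of $\chi$ is at least $\log4>1.35$. The bracket is thus at most $D(q(u)\|q)$, which proves Eq. (7). □

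## B PROOF OF THE NORM BOUND

Assume $G\ne0$, and let $\phi(t)=1+\sin t-\cos t$. Then

$$|\phi|\le3,\qquad\phi(t)^2\le2t^2,\qquad\phi(t)\le t+t^2/\sqrt2 .$$

For $|t|\le\pi/4$ we have $\phi''(t)=\cos t-\sin t\ge0$. So for such $t$ and any centered Gaussian $\zeta$ of variance $v$,

$$\mathbb E\phi(t+\zeta)=1-e^{-v/2}(\cos t-\sin t)\ge\phi(t)\ge t.\tag{15}$$

For a vector $\xi$, define

$$f_i^\xi=\frac N3\phi(\xi^\top v_i),\qquad H(\xi)=\langle f^\xi,Q\rangle-\frac N3\xi^\top Gp-\frac N2\xi^\top\Sigma\xi .$$

The bounds on $\phi$ give $\|f^\xi\|_\infty\le N$ and

$$f_i^\xi+(f_i^\xi)^2/N\le\frac N3\xi^\top v_i+\frac N2(\xi^\top v_i)^2 .$$

Hence $\mathbb Ee^{H(\xi)}\le2$ by Eq. (5). Set

$$\frac1\lambda=\frac{4b}3+\sqrt{\frac{N\|\Sigma\|_{\rm op}}{2\tau}},\qquad\alpha=\frac\lambda{\sqrt{N\operatorname{tr}\Sigma}} .$$

By Fubini's theorem and Markov's inequality, the event $\int e^H\,d\mathcal N(0,\alpha I)\le e^\tau$ has probability at least $1-2e^{-\tau}$. On this event, the Gibbs variational inequality gives

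$$\int H\,d\mathcal N(\lambda\theta,\alpha I)\le\tau+\frac{\lambda^2}{2\alpha}$$

for every unit vector $\theta$. Since $|\lambda\theta^\top v_i|\le3/4<\pi/4$ and $Q\ge0$, Eq. (15) turns this into

$$\frac{N\lambda}3\,\theta^\top G(Q-p)\le\frac N2\big(\lambda^2\|\Sigma\|_{\rm op}+\alpha\operatorname{tr}\Sigma\big)+\frac{\lambda^2}{2\alpha}+\tau .$$

Maximizing over $\theta$ and substituting $\alpha$ gives

$$\|G(Q-p)\|_2\le3\sqrt{\frac{\operatorname{tr}\Sigma}N}+\frac32\lambda\|\Sigma\|_{\rm op}+\frac{3\tau}{N\lambda}.$$

The choice of $\lambda$ yields Eq. (10). □
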